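\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Dp}{D^{\mathrm{path}}}

\begin{document}

\title{Exact scheduling in a belief-state restless bandit model for treatment adherence: two patient types are tractable, three are hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the multi-patient restless bandit model for adherence outreach of Ni\~no-Mora and Pellitero Garc\'ia can be solved to optimality. The boundary lies between two and three patient types. With two types, and any population size, capacity, and initial beliefs, the finite-horizon problem is the dual of a minimum-cost flow problem. For discount factor $\beta$, an $\varepsilon$-optimal schedule is computed in time polynomial in the input size, $1/(1-\beta)$, and $\log(1/\varepsilon)$, and the Lagrangian relaxation with time-dependent prices has no gap. Under the long-run average criterion, an explicit schedule attains Whittle's bound. With three types, the discounted problem is NP-hard, even to inverse-polynomial accuracy and even when all patients have the same transition probabilities. With four types it is PSPACE-hard, already with one contact per period. The three-type hardness carries over to channel access with identical Gilbert--Elliott channels and three transmission rates.
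\end{abstract}

\section{Introduction}
\label{s:intro}

Programs that support treatment \emph{adherence} enroll far more patients than they can contact in a day, so they must decide repeatedly whom to call \citep{mate22}. \citet{nmpg26} model this decision as a belief-state \emph{restless multi-armed bandit problem} (RMABP) \citep{whit88}, in which a contact resets the patient's probability of nonadherence. Using partial conservation laws \citep{nm20}, they solve the single-patient problem and obtain a closed-form Whittle index and a Lagrangian bound. They assess the multi-patient problem by simulation, mostly on populations with two or three patient types. Whittle's policy comes close to the bound, but a gap remains: in the two-type cases that they list individually, it stays near $0.2\%$ as the population grows from 100 to 1000. Without the optimal value, one cannot tell how much of such a gap is due to the policy and how much to the bound.

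This paper asks when the multi-patient problem itself can be solved. We show that two-type populations can be solved in polynomial time and three-type populations cannot, unless $\mathrm P=\mathrm{NP}$.

Both results come from describing a schedule by the cumulative number of contacts given to each type. The loss of a type is then a sum of convex functions of differences of its counts. With two types, the capacity constraint eliminates one count sequence and leaves a network problem. With three types, two sequences remain free. We use the Chinese remainder theorem to let them store the variables of a Boolean formula, while the third type checks its clauses.

\paragraph{Contributions}
We prove five results: (i) a polynomial-time solution of the two-type problem; (ii) strong duality with time-dependent prices for every finite two-type population; (iii) exact attainment of Whittle's average-reward bound for two types, and for any number of types under an explicit slack condition; (iv) NP-hardness for three types that differ only in their reward weights, with a transfer to channel access; and (v) PSPACE-hardness for four such types and unit capacity.

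\subsection{Related work: exactly solvable bandits and hardness}

RMABPs are PSPACE-hard in general \citep{pt99}. Most optimality results for index policies are asymptotic \citep{ww90}, as are those for relaxations with time-dependent prices \citep{bs20}. Exact results mainly concern identical arms \citep{al09,kadota18} or just two arms. In particular, \citet{agh98} solve a two-machine maintenance problem, and \citet{tm19} show that Whittle's policy is average-optimal for two sources with nondecreasing age costs and reliable channels. Our two-type results allow any numbers of arms and simultaneous contacts, and they cover discounting from an arbitrary initial state.

The tools for the positive results are classical. Convex functions of differences, and their rounding by a common shift, belong to discrete convex analysis \citep{murota03,aho03}. Balanced sequences were used for optimal routing by \citet{hajek85} and \citet{agh00}. Feasibility analogues of our average-criterion result, with two distinct deadlines, appear in \citet{holte92} and \citet{wang23}. The relaxation by contact rates in Section~\ref{s:avg} is the one used for recharging bandits by \citet{ki18} and \citet{szz21}.

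On the negative side, periodic maintenance and recharging bandits are NP-hard \citep{bbns02,km26}, and pinwheel scheduling is PSPACE-complete \citep{fotakis26}. These results place no bound on the number of distinct arms. Our reductions use three or four types with common dynamics, and encode the input in the initial beliefs. The change from two types to three resembles that for multiterminal cuts \citep{dahlhaus94}, although the reduction is unrelated.

Sections~\ref{s:model} and~\ref{s:lag} present the model and its Lagrangian bounds. Section~\ref{s:counts} passes to contact counts. Sections~\ref{s:two} and~\ref{s:avg} give the exact solutions, Sections~\ref{s:three} and~\ref{s:four} give the hardness results, and Section~\ref{s:concl} concludes. Three supporting proofs are in the Appendix.

\section{Model description and RMABP formulation}
\label{s:model}

We use the model of \citet{nmpg26}. There are $N$ patients, and at most $M$ of them can be contacted in each period $t=0,1,\ldots$, where $1\le M<N$. Patient $n$ has a lapse probability $p_n>0$, a spontaneous-recovery probability $q_n>0$, and a reward weight $r_n>0$, with $\rho_n\triangleq1-p_n-q_n>0$. Let $X_n(t)\in[0,1]$ be the belief that the patient is nonadherent, and let $A_n(t)\in\{0,1\}$ indicate a contact. With $h_n(x)\triangleq p_n+\rho_nx$, the dynamics and rewards are
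\[
X_n(t+1)=\begin{cases}h_n(X_n(t)),&A_n(t)=0,\\ p_n,&A_n(t)=1,\end{cases}
\qquad
R_n(x,a)=r_n-r_nx(1-a).
\]
We call $r_nx(1-a)$ the patient's \emph{loss} in the period.

A \emph{schedule} is a $0$--$1$ array $A=(A_n(t))$. It is \emph{feasible} if $\sum_nA_n(t)\le M$ for all $t$. Past actions determine the beliefs, so every policy is a mixture of schedules. For initial beliefs $x_1^0,\ldots,x_N^0$ and $\beta\in(0,1)$, the problem is
\[
V^*\triangleq\max_{A\text{ feasible}}V(A),\qquad
V(A)\triangleq\sum_{t\ge0}\beta^t\sum_{n=1}^NR_n(X_n(t),A_n(t)).
\]
The maximum is attained, because $V$ is continuous and the feasible set is compact in the product topology. If $V_H^*$ is the optimal value over the periods $t<H$, then
\begin{equation}
\label{eq:tail}
0\le V^*-V_H^*\le\frac{\beta^H}{1-\beta}\sum_nr_n.
\end{equation}

Patients with the same $(p,q,r)$ form a \emph{type}. There are $K$ types, of sizes $N_1,\ldots,N_K$. Patients of one type may have different initial beliefs. In complexity statements, the input lists all patients, with rational data in binary.

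Dropping the patient label, write $h^t$ for the $t$th iterate of $h$ and put
\begin{equation}
\label{eq:y}
y_k\triangleq h^k(0)=\sum_{i=1}^kp\rho^{i-1},\qquad\text{so that}\qquad h^t(x)=y_t+\rho^tx.
\end{equation}
A patient last contacted $k\ge1$ periods ago has belief $y_k$, and $y_k$ increases to $z_\infty\triangleq p/(1-\rho)$.

\begin{remark}[Few types do not give a small state space]
Patients of one type can all have different beliefs. With two equal groups and $M=1$, the exponentially many ways of interleaving the groups lead to different states. Dynamic programming on the number of patients in each state is therefore not polynomial.
\end{remark}

\section{Lagrangian bounds, Whittle index, and tight schedules}
\label{s:lag}

A \emph{price path} is a nonnegative sequence $\boldsymbol\lambda=(\lambda_t)$ with $\sum_t\beta^t\lambda_t<\infty$. Define
\[
L_n(x;\boldsymbol\lambda)\triangleq\max_{A_n}\sum_{t\ge0}\beta^t\bigl[R_n(X_n(t),A_n(t))-\lambda_tA_n(t)\bigr],
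\qquad
L(\boldsymbol\lambda)\triangleq\sum_nL_n(x_n^0;\boldsymbol\lambda)+M\sum_{t\ge0}\beta^t\lambda_t,
\]
where $X_n(0)=x$ in the first expression. Let $\Dp$ be the infimum of $L$ over all price paths. Let $D$ be its infimum over constant prices, which is the bound of \citet{nmpg26}. By weak duality,
\[
V^*\le\Dp\le D.
\]

We need one fact from the single-patient analysis. It follows from Theorem~2 and Proposition~4 of that paper, after rewriting the index formula with \eqref{eq:y}.

\begin{proposition}[\citealp{nmpg26}]
\label{pro:index}
For $0\le z<z_\infty$, the Whittle index is
\[
m(z)=r\sum_{k\ge0}\beta^k(z-y_k)^+.
\]
At the constant price $\lambda=m(z)$, both actions are optimal at belief $z$.
\end{proposition}

Fix a constant price $\lambda>0$, and suppose that each patient has a threshold $z_n$ as above with $m_n(z_n)=\lambda$. Patient $n$ is \emph{price-consistent} in period $t$ if $A_n(t)=1$ whenever $X_n(t)>z_n$, and $A_n(t)=0$ whenever $X_n(t)<z_n$. A schedule is \emph{tight} in period $t$ if all patients are price-consistent and exactly $M$ are contacted. Let
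\[
d_n(x)\triangleq r_nx-\lambda+\beta\bigl[L_n(p_n;\lambda)-L_n(h_n(x);\lambda)\bigr]
\]
be the advantage of a contact in the single-patient problem.

\begin{lemma}[Distance to the bound]
\label{lma:gap}
Let $E_t$ be the set of patients who are not price-consistent in period $t$. For every schedule,
\[
L(\lambda)-V(A)=\sum_{t\ge0}\beta^t\Bigl[\lambda\Bigl(M-\sum_nA_n(t)\Bigr)+\sum_{n\in E_t}|d_n(X_n(t))|\Bigr].
\]
Moreover, $|d_n(x)|\ge r_n|x-z_n|$.
\end{lemma}

\begin{proof}
For fixed actions, rewards are nonincreasing in the initial belief, and hence so is $L_n(\cdot\,;\lambda)$. Thus $d_n(x')-d_n(x)\ge r_n(x'-x)$ for $x'\ge x$. Proposition~\ref{pro:index} gives $d_n(z_n)=0$. This proves the inequality, and shows that the price-consistent actions are exactly the optimal ones. By the Bellman equation,
\[
L_n(X_n(t);\lambda)-\bigl[R_n(X_n(t),A_n(t))-\lambda A_n(t)+\beta L_n(X_n(t+1);\lambda)\bigr]
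\]
equals $|d_n(X_n(t))|$ if $n\in E_t$, and zero otherwise. Multiply by $\beta^t$ and sum over $t$ and $n$.
\end{proof}

\section{Reduction to cumulative contact counts}
\label{s:counts}

Let $S_j(t)$ be the number of contacts given to type $j$ before period $t$. Then
\begin{equation}
\label{eq:adm}
S_j(0)=0,\qquad 0\le S_j(t+1)-S_j(t)\le N_j.
\end{equation}
Number the patients of this type so that their initial beliefs are $x_1\ge\cdots\ge x_{N_j}$, and put $x_{N_j+1}=0$. The \emph{cyclic order} gives the type's successive contacts to patients $1,2,\ldots,N_j,1,2,\ldots$. It turns any integer sequence satisfying \eqref{eq:adm} into a schedule for the type. For a real sequence $S$, define
\begin{equation}
\label{eq:C}
C_{j,t}(S)\triangleq r_j\sum_{k=1}^{t}p_j\rho_j^{k-1}\bigl(N_j-S(t+1)+S(t+1-k)\bigr)^+
+r_j\rho_j^t\sum_{i=1}^{N_j}(x_i-x_{i+1})\bigl(i-S(t+1)\bigr)^+.
\end{equation}

\begin{proposition}[Loss of a type]
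\label{pro:count}
Under every schedule, the loss of type $j$ in period $t$ is at least $C_{j,t}(S_j)$. Under the cyclic order, equality holds for all $t$.
\end{proposition}

\begin{proof}
Drop the label $j$ from $p$, $\rho$, and $S$. By \eqref{eq:y}, each patient $i$ satisfies
\[
X_i(t)(1-A_i(t))=\sum_{k=1}^tp\rho^{k-1}\mathbf 1\{\text{no contact in }[t+1-k,t]\}+\rho^tx_i\mathbf 1\{\text{no contact in }[0,t]\}.
\]
The interval $[t+1-k,t]$ contains $c=S(t+1)-S(t+1-k)$ contacts, so it misses at least $(N_j-c)^+$ patients. The interval $[0,t]$ contains $s=S(t+1)$ contacts, so the initial beliefs of the patients it misses sum to at least
\[
\sum_{i>s}x_i=\sum_{i=1}^{N_j}(x_i-x_{i+1})(i-s)^+.
\]
This proves the bound. In the cyclic order, any $c$ consecutive contacts reach $\min\{c,N_j\}$ distinct patients, and the first contacts go to the largest initial beliefs. Both estimates are then equalities.
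\end{proof}

Since $S(0)=0$, every term of \eqref{eq:C} is a convex function of one difference $S(t)-S(t')$, with an integer breakpoint. The following standard rounding preserves such terms in expectation.

\begin{lemma}[Rounding by a common shift]
\label{lma:round}
Let $S$ be a real sequence with $S(0)=0$, let $\theta$ be uniform on $[0,1)$, and put $S^\theta(t)=\lfloor S(t)+\theta\rfloor$. Then $S^\theta(0)=0$. Each difference $S^\theta(t)-S^\theta(t')$ equals the floor or the ceiling of $S(t)-S(t')$, and has mean $S(t)-S(t')$.
\end{lemma}

\begin{proof}
The rounded difference is an integer at distance less than one from the original difference. Also, $\mathbb E\lfloor s+\theta\rfloor=s$ for every real $s$.
\end{proof}

\section{Two types: exact solution and strong duality}
\label{s:two}

Let $K=2$ and fix a horizon $H$. Consider the following problem over real sequences:
\begin{equation}
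\label{eq:LP}
\begin{aligned}
C_H^*\triangleq\min\quad&\sum_{t<H}\beta^t\bigl[C_{1,t}(S_1)+C_{2,t}(S_2)\bigr]\\
\text{subject to}\quad&\eqref{eq:adm}\ \text{ and }\ \sum_j\bigl(S_j(t+1)-S_j(t)\bigr)\le M,\qquad t<H.
\end{aligned}
\end{equation}
With one auxiliary variable for each positive part, this is a linear program.

The objective is nonincreasing in each increment $S_j(t+1)-S_j(t)$. Since $M<N$, we may therefore require that all capacity be used, that is, $S_2(t)=Mt-S_1(t)$. What remains is to minimize a nonnegative combination of terms $\bigl(c-S_1(t)+S_1(t')\bigr)^+$, with $c$ an integer, under integer bounds on consecutive differences. This is the dual of a minimum-cost flow problem on the nodes $0,\ldots,H$; see \citet{aho03}. The number of nodes does not depend on $N$.

\begin{proposition}[Integrality]
\label{pro:int}
Let $(S_1,S_2)$ solve \eqref{eq:LP}, with $S_2(t)=Mt-S_1(t)$. Then the counts $\lfloor S_1(t)\rfloor$ and $Mt-\lfloor S_1(t)\rfloor$, served in cyclic order, give an optimal $H$-period schedule, and
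\[
V_H^*=\sum_{t<H}\beta^t\sum_nr_n-C_H^*.
\]
\end{proposition}

\begin{proof}
Consider the integer pair $S_1^\theta(t)$ and $Mt-S_1^\theta(t)$. By Lemma~\ref{lma:round}, each difference of either sequence is the floor or ceiling of the corresponding original difference, and has that difference as its mean. The pair is therefore feasible. Each term of the objective is affine between consecutive integers, so the expected objective value is $C_H^*$.

It follows that the pair is optimal for almost every $\theta$. It is constant for $\theta$ in some interval $[0,\theta_0)$ with $\theta_0>0$, so it is optimal at $\theta=0$. By Proposition~\ref{pro:count}, its cyclic schedule has discounted loss $C_H^*$, and no feasible schedule has a smaller loss.
\end{proof}

We can now state the first main result.

\begin{theorem}[Two types]
\label{the:two}
Let $K=2$, with arbitrary $N_1,N_2,M$ and initial beliefs.
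\begin{enumerate}[label=(\alph*)]
\item An optimal $H$-period schedule can be computed in time polynomial in $H$ and the input size.
\item A schedule with value at least $V^*-\varepsilon$, and the value $V^*$ to within $\varepsilon$, can be computed in time polynomial in the input size, $1/(1-\beta)$, and $\log(1/\varepsilon)$.
\item There is a price path $\boldsymbol\lambda^*$ with $V^*=L(\boldsymbol\lambda^*)=\Dp$. Every optimal schedule solves each patient's subproblem at these prices.
\end{enumerate}
\end{theorem}

\begin{proof}
The linear program \eqref{eq:LP} has $O(H^2+NH)$ variables and constraints, and its data have polynomial length. Proposition~\ref{pro:int} thus gives (a). For (b), apply (a) with the least positive integer
\[
H\ge\frac1{1-\beta}\ln\frac{\sum_nr_n}{(1-\beta)\varepsilon},
\]
continue with any feasible actions, and use \eqref{eq:tail}.

For (c), let $\beta^t\lambda_t^H\ge0$ be optimal multipliers of the capacity constraints in \eqref{eq:LP}. Linear programming duality gives
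\[
C_H^*=\min\sum_{t<H}\beta^t\Bigl[\sum_jC_{j,t}(S_j)+\lambda_t^H\Bigl(\sum_j\bigl(S_j(t+1)-S_j(t)\bigr)-M\Bigr)\Bigr],
\]
where the minimum is subject only to \eqref{eq:adm}. By Propositions~\ref{pro:count} and~\ref{pro:int}, every schedule, feasible or not, therefore satisfies
\begin{equation}
\label{eq:dualH}
\sum_{t<H}\beta^t\Bigl[\sum_nR_n(X_n(t),A_n(t))+\lambda_t^H\Bigl(M-\sum_nA_n(t)\Bigr)\Bigr]\le V_H^*\le V^*.
\end{equation}
Taking $A\equiv0$ gives $\sum_{t<H}\beta^t\lambda_t^H\le V^*/M$. Along a subsequence of horizons, $\lambda_t^H$ thus converges for every $t$. By Fatou's lemma, the limit $\boldsymbol\lambda^*$ is a price path.

Now fix any schedule $A$ and any $H_0$. Apply \eqref{eq:dualH} to the schedule that follows $A$ before $H_0$ and makes no later contacts. Its terms with $t\ge H_0$ are nonnegative and can be dropped. Let $H\to\infty$ along the subsequence, and then let $H_0\to\infty$. Maximizing over $A$ gives $L(\boldsymbol\lambda^*)\le V^*$, and weak duality gives equality.

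Finally, for a feasible $A$, the difference $L(\boldsymbol\lambda^*)-V(A)$ is the sum of the patients' shortfalls in their subproblems and the value of unused capacity. These terms are nonnegative, so they all vanish when $A$ is optimal.
\end{proof}

\begin{remark}[Other reset models]
Part (a) needs only that $h$ is nondecreasing, that a contact restores the least state $y_0$, and that the loss $c(x)$ is nondecreasing in the state left by the action. In \eqref{eq:C}, replace $rp\rho^{k-1}$ by $c(y_k)-c(y_{k-1})$ and $r\rho^tx_i$ by $c(h^t(x_i))-c(y_t)$. The result therefore covers two classes of machines or information sources with arbitrary nondecreasing age costs. The capacity may also vary over time, with cumulative capacity in place of $Mt$.
\end{remark}

\section{Long-run average criterion: attainment of Whittle's bound}
\label{s:avg}

Under the average criterion the optimal counts can be written down. For any $K\ge2$, define
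\begin{equation}
\label{eq:avg}
\begin{gathered}
c_j(\mu)\triangleq r_j\sum_{k\ge1}p_j\rho_j^{k-1}(N_j-k\mu)^+,\\
D^{\mathrm{avg}}\triangleq\sum_nr_n-\min\Bigl\{\sum_jc_j(\mu_j):0\le\mu_j\le N_j,\ \sum_j\mu_j=M\Bigr\}.
\end{gathered}
\end{equation}
The next lemma identifies $c_j(\mu)$ as the least average loss of type $j$ at contact rate $\mu$. Since $c_j$ is convex and nonincreasing, $D^{\mathrm{avg}}$ is the value of Whittle's relaxation, in which capacity is enforced only on average.

\begin{lemma}[Average loss of a type]
\label{lma:avg}
Under any schedule, the average loss of type $j$ over $H$ periods is at least $c_j(S_j(H)/H)-O(1/H)$. Suppose that $S_j(t)-\mu t$ is bounded and that, for each $k$, the sequence $t\mapsto N_j-S_j(t+k)+S_j(t)$ does not take both positive and negative values. Then the cyclic order has long-run average loss $c_j(\mu)$. This holds in particular for $S_j(t)=\lfloor\mu t\rfloor$ with $0\le\mu\le N_j$.
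\end{lemma}

\begin{proof}
Each contact lies in at most $k$ intervals of length $k$. Hence
\[
\frac1H\sum_{t=k}^{H-1}\bigl(N_j-S_j(t+1)+S_j(t+1-k)\bigr)^+\ge\Bigl(N_j-k\frac{S_j(H)}H\Bigr)^+-\frac{kN_j}H.
\]
Since $\sum_kk\rho_j^{k-1}<\infty$, Proposition~\ref{pro:count} gives the lower bound. Under the sign condition, the average of the positive parts is the positive part of the average. The left-hand side then tends to $(N_j-k\mu)^+$. The second sum in \eqref{eq:C} vanishes geometrically, and dominated convergence in $k$ gives the limit $c_j(\mu)$. For $S_j(t)=\lfloor\mu t\rfloor$, each $k$-step difference is $\lfloor k\mu\rfloor$ or $\lceil k\mu\rceil$, so the sign condition holds.
\end{proof}

\begin{theorem}[Average criterion]
\label{the:avg}
Let $(\mu_1,\ldots,\mu_K)$ attain the minimum in \eqref{eq:avg}. Suppose that, for some type $j$ and some integer $T\ge1$,
\begin{equation}
\label{eq:slack}
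T\mu_j+(K-2)\le N_j\le(T+1)\mu_j-(K-2).
\end{equation}
Then the counts
\[
S_i(t)=\lfloor\mu_it\rfloor\quad(i\ne j),\qquad S_j(t)=Mt-\sum_{i\ne j}\lfloor\mu_it\rfloor,
\]
served in cyclic order, give an average-optimal schedule with reward $D^{\mathrm{avg}}$ from every initial state. For $K=2$, condition \eqref{eq:slack} can always be met.
\end{theorem}

\begin{proof}
Define $S_j(t)$ by the same formula for all integers $t$. Then $0\le S_j(t)-\mu_jt<K-1$, so each $k$-step difference of $S_j$ is at distance less than $K-1$ from $k\mu_j$. By \eqref{eq:slack} and integrality,
\[
S_j(t+T)-S_j(t)\le N_j\le S_j(t+T+1)-S_j(t).
\]
Thus $S_j$ is nondecreasing and satisfies \eqref{eq:adm}. Its $k$-step differences are at most $N_j$ for $k\le T$, and at least $N_j$ for $k>T$. Lemma~\ref{lma:avg} now applies to every type, so the schedule earns $D^{\mathrm{avg}}$. The lower bound in that lemma shows that no feasible schedule earns more. For $K=2$, take any type with $\mu_j>0$ and $T=\lfloor N_j/\mu_j\rfloor$.
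\end{proof}

For general $K$, suppose that some ratio $N_j/\mu_j$ is finite and not an integer. Then \eqref{eq:slack} holds once the type sizes and the capacity are multiplied by a large enough integer. From that size on, the gap to Whittle's bound is exactly zero.

\begin{remark}[Whittle's policy need not find the optimum]
Take $M=1$, two patients of type $A$ with $\rho=1/2$ and $rp=1$, and one patient of type $B$ with $\rho=1/20$ and $rp=2.8$. The average-criterion index of \citet{nmpg26} at belief $y_k$ is $rp\sum_{i\le k}i\rho^{i-1}$. Its first values are $1,2,2.75,3.25$ for $A$, and $2.8,3.08,3.101$ for $B$. Started in the cycle $AABB$, Whittle's policy stays in it. The cycle $ABAB$ has the same loss for type $A$ and a smaller loss for type $B$.
\end{remark}

\section{Three types: NP-hardness}
\label{s:three}

We return to the discounted criterion. By Lemma~\ref{lma:gap}, a feasible schedule attains $L(\lambda)$ exactly when it is tight in every period. We first express tightness in combinatorial terms, and then use it to encode satisfiability.

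\subsection{Recall systems}

A \emph{recall system} consists of a capacity $M$ and patients grouped into types. Type $j$ has a recall interval $T_j\ge1$ and is either \emph{strict} or \emph{elastic}. Each of its patients has a \emph{window}, of the form $\{t\}$ or $\{t,t+1\}$, contained in $\{0,\ldots,T_j-1\}$.

An infinite sequence of contacts for a patient is \emph{valid} if it starts in the window and its gaps are all $T_j$ (strict type), or all in $\{T_j,T_j+1\}$ (elastic type). A \emph{solution} assigns valid sequences to all patients so that every period has exactly $M$ contacts. A \emph{solution up to $H$} requires this count only in the periods $t<H$.

\begin{lemma}[Realization in the adherence model]
\label{lma:real}
Let a recall system be given, with $T=\max_jT_j$, together with rational parameters $p,q,\beta$. In time polynomial in $N$, $T$, and the lengths of $p,q,\beta$, one can compute an adherence instance and the number $v=L(1)$, with the following properties.
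\begin{enumerate}[label=(\alph*)]
\item The instance has the given types and capacity, common parameters $(p,q)$, and weights $r_n\le2/p$. At price $1$, the price-consistent contact sequences are exactly the valid ones.
\item $V^*\le v$, with equality if and only if the recall system has a solution.
\item If there is no solution up to $H$, then $V^*\le v-\beta^Hp\rho^T/(2T)$.
\end{enumerate}
\end{lemma}

The choice of windows lets us impose bounds on each of the first $T_j$ counts of a type.

\begin{lemma}[Counts of valid sequences]
\label{lma:box}
Let $\underline S(t)\le\overline S(t)$, $0\le t\le T_j$, be integers. Suppose that both equal $0$ at $t=0$, that both equal $N_j$ at $t=T_j$, and that $\overline S(t)\le\underline S(t+1)$ for $t<T_j$. Then the windows of type $j$ can be chosen so that an integer sequence $S$ is the count sequence of a family of valid sequences if and only if
\[
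\underline S(t)\le S(t)\le\overline S(t),\qquad0\le t\le T_j,
\]
and, for all $t\ge0$,
\[
\begin{cases}
S(t+T_j)-S(t)=N_j&\text{for a strict type},\\
S(t+T_j)-S(t)\le N_j\le S(t+T_j+1)-S(t)&\text{for an elastic type}.
\end{cases}
\]
\end{lemma}

The proofs of Lemmas~\ref{lma:real} and~\ref{lma:box} are in Appendix~\ref{app:recall}.

\subsection{Encoding a formula with three types}

Given a 3-CNF formula, introduce unknowns $\xi_1,\ldots,\xi_\nu$: the constants $\xi_1=0$ and $\xi_2=1$, and one unknown for each literal. For complementary literals $\ell,\bar\ell$, write $\xi_\ell-\xi_1=\xi_2-\xi_{\bar\ell}$ as two inequalities. For each clause $\ell\vee\ell'\vee\ell''$, require $\xi_{\bar\ell}-\xi_{\ell'}\le\xi_{\ell''}-\xi_1$. This gives a system of the form
\begin{equation}
\label{eq:sys}
\xi_{c(\gamma,0)}-\xi_{c(\gamma,-1)}\le\xi_{c'(\gamma,0)}-\xi_{c'(\gamma,-1)},\qquad\gamma=0,\ldots,\Gamma-1,
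\end{equation}
where $c$ and $c'$ take values in $\{1,\ldots,\nu\}$. The system has a $0$--$1$ solution exactly when the formula is satisfiable. It always has the fractional solution in which every literal equals $1/2$.

Put $a=\nu+2$ and $b=\nu+3$. Add copies of the trivial inequality, whose four indices are all $1$, so that inequality $0$ is trivial, $\Gamma\ge2$, and $\Gamma\equiv1\pmod{ab}$. Label each time $t$ by its residues $(\gamma,i,k)$ modulo $(\Gamma,a,b)$, taken in the ranges
\[
0\le\gamma\le\Gamma-1,\qquad-1\le i\le\nu,\qquad-1\le k\le\nu+1.
\]
By the Chinese remainder theorem, each label occurs once in $0\le t<\Gamma ab$. The residue $\gamma$ selects an inequality. The positions $1,\ldots,\nu$ of $i$ and $k$ will store the unknowns, and the positions $-1$ and $0$ will hold the four terms of that inequality.

Types $A$ and $B$ are strict, with $T_A=\Gamma a$ and $T_B=\Gamma b$. Type $C$ is elastic, and $T_C$ is the integer in $[\Gamma ab,2\Gamma ab)$ with label $(0,-1,-1)$. Thus, if $t$ has label $(\gamma,i,k)$, then
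\begin{equation}
\label{eq:shift}
t+T_C\text{ has label }(\gamma,i-1,k-1),\qquad t+T_C+1\text{ has label }(\gamma+1,i,k),
\end{equation}
with each coordinate read cyclically. With $\sigma=\Gamma+1$, set
\[
M=4\sigma,\qquad N_A=\sigma T_A,\qquad N_B=\sigma T_B,\qquad N_C=2\sigma T_C+2\Gamma.
\]
Write the counts in terms of new sequences $U,W,F$:
\[
S_A(t)=\sigma t+U(t)-\Gamma,\qquad S_B(t)=\sigma t+W(t)-\Gamma,\qquad S_C(t)=2\sigma t-F(t)+2\Gamma.
\]
The counts sum to $Mt$ exactly when $F(t)=U(t)+W(t)$. The strict conditions say that $U$ depends only on $(\gamma,i)$ and $W$ only on $(\gamma,k)$. The elastic conditions become
\begin{align}
F(t)-F(t+T_C)&\le2\Gamma,\label{eq:test}\\
F(t+T_C+1)-F(t)&\le2.\label{eq:copy}
\end{align}

It remains to choose the bounds in Lemma~\ref{lma:box}. Define offsets $o(\gamma,-1)=0$, $o(\gamma,0)=\Gamma$, and $o(\gamma,i)=\gamma$ for $i\ge1$, and write
\[
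U=o(\gamma,i)+u(\gamma,i),\qquad W=o(\gamma,k)-w(\gamma,k).
\]
Call a label \emph{linked} in any of three cases: $i=k\ge1$; or $i\le0$ and $k=c(\gamma,i)$; or $k\le0$ and $i=c'(\gamma,k)$. The bounds are as follows.
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item All values of $u$ and $w$ lie in $[0,1]$. In addition, $u(0,0)=w(0,0)=0$, and $u(\gamma,1)=0$ and $u(\gamma,2)=1$ for every $\gamma$.
\item $F(0)=2\Gamma$ and $F(T_C)=0$. For $0<t<T_C$, we require $F(t)=o(\gamma,i)+o(\gamma,k)$ if the label of $t$ is linked, and $-1\le F(t)\le2\Gamma+1$ otherwise.
\end{enumerate}
These bounds give $S_j(0)=0$ and $S_j(T_j)=N_j$. They confine $U$, $W$, and $F$ to $[0,\Gamma+1]$, $[-1,\Gamma]$, and $[-1,2\Gamma+1]$, which have lengths $\sigma$, $\sigma$, and $2\sigma$. Hence $\overline S(t)\le\underline S(t+1)$ for each type, and Lemma~\ref{lma:box} supplies the windows. The resulting recall system has polynomial size.

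\begin{proposition}
\label{pro:gadget}
The recall system has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If it has a solution up to $2T_C$, then \eqref{eq:sys} has a $0$--$1$ solution.
\item Every solution $\xi\in[0,1]^\nu$ of \eqref{eq:sys} yields real sequences $S_A,S_B,S_C$ that satisfy the conditions of Lemma~\ref{lma:box} and sum to $Mt$ for all $t$. They are integer if $\xi$ is.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $u$ and $w$ take values in $\{0,1\}$, and $F=U+W$ on $[0,2T_C]$. We use only times $t<\Gamma ab$, for which $t+T_C+1\le2T_C$. The label of $t=0$ is not linked, so (B2) gives $u(\gamma,i)=w(\gamma,k)$ at every linked label. For $1\le i\le\nu$, write $\xi_i^\gamma$ for the common value of $u(\gamma,i)$ and $w(\gamma,i)$. Then $\xi_1^\gamma=0$ and $\xi_2^\gamma=1$, and the other links give
\[
u(\gamma,i)=\xi^\gamma_{c(\gamma,i)},\qquad w(\gamma,i)=\xi^\gamma_{c'(\gamma,i)},\qquad i\in\{-1,0\}.
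\]

Apply \eqref{eq:copy} at a label with $\gamma\le\Gamma-2$ and $1\le i,k\le\nu$. By \eqref{eq:shift}, the offsets contribute exactly $2$, so
\[
\xi_i^{\gamma+1}-\xi_i^\gamma\le\xi_k^{\gamma+1}-\xi_k^\gamma.
\]
Taking first $k=1$ and then $i=1$ shows that $\xi^{\gamma+1}=\xi^\gamma$. Thus the same vector $\xi$ is stored for every $\gamma$. Now apply \eqref{eq:test} at the label $(\gamma,0,0)$. The offsets contribute exactly $2\Gamma$, which leaves
\[
u(\gamma,0)-u(\gamma,-1)\le w(\gamma,0)-w(\gamma,-1).
\]
This is inequality $\gamma$ of \eqref{eq:sys}.

(b) Set $u(\gamma,i)=w(\gamma,i)=\xi_i$ for $1\le i\le\nu$, and $w(\gamma,\nu+1)=0$. For $i\in\{-1,0\}$, set $u(\gamma,i)=\xi_{c(\gamma,i)}$ and $w(\gamma,i)=\xi_{c'(\gamma,i)}$. Put $F=U+W$. Then (B1) and (B2) hold; for the values at $t=0$ and $t=T_C$, we use that inequality $0$ is trivial.

When $\gamma$ advances by one, each of $U$ and $W$ increases by at most $1$. Indeed, at positions $-1$ and $0$ the offset is fixed and the stored value lies in $[0,1]$. At the other positions the stored value is fixed, and the offset changes by $1$ or by $1-\Gamma$. This proves \eqref{eq:copy}.

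For \eqref{eq:test}, note that $o(\gamma,i)-o(\gamma,i-1)$ equals $\Gamma$ for $i=0$ and is nonpositive otherwise. So $U(\gamma,i)-U(\gamma,i-1)$ is at most $\Gamma+1$ for $i=0$, and at most $1$ otherwise. The same bounds hold for $W$. If $(i,k)\ne(0,0)$, the left-hand side of \eqref{eq:test} is therefore at most $\Gamma+2\le2\Gamma$. If $(i,k)=(0,0)$, then \eqref{eq:test} is inequality $\gamma$ of \eqref{eq:sys}.
\end{proof}

\subsection{Hardness of optimization and approximation}

Combining the construction with Lemma~\ref{lma:real} gives the second main result. It shows that parts (b) and (c) of Theorem~\ref{the:two} stop at two types.

\begin{theorem}[Three types]
\label{the:three}
Consider instances with three types that share the same $(p,q)$.
\begin{enumerate}[label=(\alph*)]
\item For every fixed rational $p,q,\beta$, it is NP-hard to decide whether $V^*\ge v$ for a given rational $v$. This holds even for instances with $v=\Dp=D$, and some of these have $V^*<\Dp$.
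\item Let $p,q,\beta$ be part of the input. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $V^*$ to additive or relative error $\varepsilon$ in time polynomial in the input size, $1/(1-\beta)$, and $1/\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Realize the recall system by Lemma~\ref{lma:real}. By Proposition~\ref{pro:gadget} and Lemma~\ref{lma:box}, we have $V^*=v$ if the formula is satisfiable, and $V^*<v$ otherwise.

To identify $v$ with the bounds, apply Proposition~\ref{pro:gadget}(b) to the solution with all literals equal to $1/2$. Round each of the three count sequences as in Lemma~\ref{lma:round}. The conditions of Lemma~\ref{lma:box} are integer bounds on differences, so the rounded sequences still satisfy them. We obtain a random schedule in which all patients are price-consistent and the expected number of contacts in each period is $M$. Its expected value is $v$ by Lemma~\ref{lma:gap}. Under any price path, its expected payments equal $M\sum_t\beta^t\lambda_t$, so $L(\boldsymbol\lambda)\ge v$. Hence $v\le\Dp\le D\le L(1)=v$, which proves (a).

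For (b), let $T=T_C$, which is the largest recall interval, and take $p=q=1-\beta=1/(4T)$. Bernoulli's inequality gives $\rho^T\ge1/2$ and $\beta^{2T}\ge1/2$. For an unsatisfiable formula, Lemma~\ref{lma:real}(c) with $H=2T$ gives
\begin{equation}
\label{eq:polygap}
V^*\le v-\frac1{32T^2}.
\end{equation}
Also, $v=D\le L(0)=\sum_nr_n/(1-\beta)\le32NT^2$. Since $N$ and $T$ are polynomial in the length of the formula, an inverse-polynomial error of either kind decides satisfiability.
\end{proof}

The result transfers to the channel-access model of \citet{lz10}. There, $N$ independent good/bad Markov (Gilbert--Elliott) channels start from given beliefs, and $M$ of them are sensed in each period. Sensing channel $n$ reveals its state and earns the rate $r_n$ if it is good. For identical, positively correlated channels with a common rate, the myopic policy is optimal \citep{al09}.

\begin{corollary}[Channel access]
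\label{cor:GE}
Unless $\mathrm P=\mathrm{NP}$, the optimal discounted reward of the channel-access problem cannot be computed to within $\varepsilon$ in time polynomial in the input size, $1/(1-\beta)$, and $1/\varepsilon$. This holds even when all channels have the same positively correlated transition matrix and the rates take three values.
\end{corollary}

The proof, in Appendix~\ref{app:GE}, obtains the adherence model as the limit of channels that are rarely good.

\section{Four types: PSPACE-hardness with unit capacity}
\label{s:four}

We reduce from periodic satisfiability \citep{orlin81} with a prescribed start. The input is a CNF formula $\varphi(\xi,\xi')$ in two $\nu$-bit vectors, together with a vector $\xi^0$. The question is whether some infinite sequence $\xi^0,\xi^1,\ldots$ satisfies $\varphi(\xi^k,\xi^{k+1})$ for all $k$. This is PSPACE-hard. Indeed, let the vectors encode configurations of a polynomial-space machine whose accepting configurations repeat forever. The successor relation is a conjunction of local conditions, and further clauses can forbid the rejecting state.

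\subsection{Stations, movers, and posts}

We build a recall system with $M=1$. The first type is a single elastic patient, the \emph{filler}, with recall interval $1$ and window $\{0\}$. The filler must take every period left by the other patients, and cannot skip two periods in a row. A solution therefore exists exactly when the other patients have valid sequences whose contacts avoid period $0$ and are pairwise at least two periods apart.

For $s\ge0$ and $0\le k\le16$, call the period $1+\lfloor41s/2\rfloor+k$ \emph{position $k$ of station $s$}. Positions of different stations are at least four periods apart. Put $a=61(2\nu+1)$, which is odd. The remaining types are:
\begin{itemize}
\item one elastic patient, the \emph{checker}, with recall interval $20$;
\item $2\nu+1$ elastic patients, the \emph{registers} $0,\ldots,2\nu$, with recall interval $(41a-1)/2$;
\item strict patients with one-period windows, whose contacts form a fixed periodic pattern of \emph{posts}.
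\end{itemize}

Call the checker and the registers \emph{movers}. From one contact to the next, the checker steps from station $s$ to $s+1$, and a register steps from $s$ to $s+a$. The position changes by $0$ or $1$ if $s$ is even, and by $-1$ or $0$ if $s$ is odd. The parity of $s$ alternates. A mover can thus always keep its position, and can move one unit in either direction within any two steps.

A contact at position $k$ excludes all others from positions $k-1,k,k+1$ of that station. Since positions change by at most one per step, a mover cannot pass a position that has a post at each of its visits. Every station has posts at $0$ and $16$, which confine the movers to $[2,14]$.

Divide the stations into consecutive \emph{blocks} of 61, and number the stations in a block from $-30$ to $30$. The blocks belong to the registers in cyclic order, and a register visits station $0$ of each of its blocks. Each block carries one of the instructions in Table~\ref{tab:posts}. All posts are at even positions, so they do not conflict with one another.

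\begin{table}[ht]
\centering
\caption{Positions of the posts in a block, in addition to $0$ and $16$.}
\label{tab:posts}
\begin{tabular}{@{}lccccc@{}}
\toprule
&\multicolumn{5}{c}{Station within the block}\\
Instruction&$-30,\ldots,-2$&$-1$&$0$&$1,\ldots,29$&$30$\\
\midrule
Hold&12&12&4, 8, 12&12&12\\
Free&12&12&4, 12&12&12\\
Test$(6)$&12&8, 10, 12&4, 8, 12&4&12\\
Test$(10)$&12&12&4, 8, 12&8&12\\
Check&12&$2,4,\ldots,12$&4, 8, 12&none&12, 14\\
\bottomrule
\end{tabular}
\end{table}

Each register starts at position $6$ (false) or $10$ (true), and the posts at $4$ and $12$ keep it in $[6,10]$. The checker starts at position $2$ of the first station. Call it \emph{low} when its position is at most $10$.

\begin{lemma}[Effect of the instructions]
\label{lma:instr}
The instructions have the following effects.
\begin{enumerate}[label=(\alph*)]
\item In any solution, a register is at $6$ or $10$ in each of its blocks other than Free. It has the same position in any two successive blocks of its own if neither is Free.
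\item In any solution, a low checker stays low through Hold and Free, and through Test$(\ell)$ if the register is at $\ell$. The checker cannot enter Check low, and it always leaves Check low.
\item The following moves create no conflict. The checker can rest at $2$ or $14$ through Hold, Free, and Test. It can go from $2$ to $14$ during Test$(\ell)$ if the register is not at $\ell$, and from $14$ to $2$ during Check. While the checker rests, a register can reach either truth value during eight successive Free blocks of its own.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The post at $8$ leaves only positions $6$ and $10$, and one step moves at most one unit.

(b) In Hold and Free, the post at $12$ is always present. In Test$(\ell)$, a low checker is at position at most $\ell$ at station $-1$. At station $0$, the register at $\ell$ and the post at $\ell-2$ exclude $[\ell-3,\ell+1]$, so the checker is at position at most $\ell-4$. The post at $\ell-2$ maintains this bound through station $29$, and the checker leaves low. In Check, a low checker has no available position at station $-1$, and station $30$ allows only low positions.

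(c) Positions $2$ and $14$ are at distance at least two from all posts and registers in Hold, Free, and Test. In Test$(\ell)$, the checker moves from $2$ to $\ell$ before station $-1$, and stays there through station $0$, where the register is four units away. It then moves to $14$ by station $29$. Each part takes at most 16 steps. In Check, it stays at $14$ through station $0$ and then descends to $2$ in 24 steps. A register crosses between $6$ and $10$ in eight steps.
\end{proof}

\subsection{The periodic program}

Registers $1,\ldots,\nu$ form the first \emph{bank}, which starts with the value $\xi^0$. Registers $\nu+1,\ldots,2\nu$ form the second bank. These and register $0$ start at position $6$. A \emph{round} consists of one block for each register, and its instructions are Hold unless stated otherwise.

To \emph{release} a bank, use eight rounds with Free for the registers of that bank. To \emph{verify} a clause, use one round for each literal, with Test$(\ell)$ for the literal's register, where $\ell$ is the position that makes the literal false. Follow these with one round that has Check for register $0$. The program repeats four phases forever:
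\begin{enumerate}
\item release the second bank;
\item verify every clause of $\varphi(\text{first bank},\text{second bank})$;
\item release the first bank;
\item verify every clause of $\varphi(\text{second bank},\text{first bank})$.
\end{enumerate}
The two halves of this cycle have equal length, so it has an even number $\Sigma$ of stations. The posts therefore repeat with period $P=41\Sigma/2$. For each post in the first cycle, take one strict patient with recall interval $P$ whose window is that period. The window of each mover is its starting period. All windows lie within the required ranges, and the system has polynomial size.

\begin{theorem}[Four types]
\label{the:four}
For every fixed rational $p,q,\beta$, it is PSPACE-hard to decide whether $V^*\ge v$ for a given rational $v$, even with $M=1$ and four types that share the parameters $(p,q)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lma:real}(b), it suffices to show that the recall system has a solution exactly when the infinite sequence exists.

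Consider a solution. By Lemma~\ref{lma:instr}(a), each bank holds a fixed vector between its releases. The checker is low initially and after every Check, but it cannot enter the next Check low. By Lemma~\ref{lma:instr}(b), some intervening Test$(\ell)$ finds its register away from $\ell$. The tested literal is then true. So every verified clause holds, and the successive bank contents form the required sequence.

Conversely, given the sequence, load its next vector at each release. For each clause, keep the checker at $2$ until the first true literal, move it to $14$ during that test, and return it to $2$ during Check. By Lemma~\ref{lma:instr}(c), no conflict arises. The filler takes all remaining periods.
\end{proof}

\section{Conclusions}
\label{s:concl}

We located the boundary of tractability for the multi-patient adherence problem in terms of the number of patient types. Two types lead to a network flow problem, to exact prices, and to an explicit average-optimal schedule. Three types make the discounted problem NP-hard, and four make it PSPACE-hard, although every arm has two latent states and a closed-form Whittle index.

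For two-type studies, the optimal value can now replace the Lagrangian bound as the benchmark. A reported gap then splits into the loss of the policy and the slack $D-V^*$. By Theorem~\ref{the:two}(c), that slack comes entirely from holding the price constant over time.

The hardness results have two limitations. They use specially chosen initial beliefs, and they concern exact or inverse-polynomial accuracy. They are therefore consistent with the good average performance of index policies. We leave open whether three types are PSPACE-hard, whether they are NP-hard when $M=1$, and whether the infinite-horizon two-type value can be compared exactly with a given rational number in polynomial time.

\appendix

\section{Proofs for Section~\ref{s:three} (Three types: NP-hardness)}

\subsection{Recall systems}
\label{app:recall}

\begin{proof}[Proof of Lemma~\ref{lma:real}]
Give type $j$ the threshold and weight
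\[
z_j=\begin{cases}(y_{T_j-1}+y_{T_j})/2&\text{if strict},\\ y_{T_j}&\text{if elastic},\end{cases}
\qquad
r_j=\Bigl(\sum_{k<T_j}\beta^k(z_j-y_k)\Bigr)^{-1}.
\]
Then $m_j(z_j)=1$ by Proposition~\ref{pro:index}. The sum lies between $z_j\ge p/2$ and $T$, so $1/T\le r_j\le2/p$. After a contact, the belief runs through $y_1,y_2,\ldots$. Price-consistency therefore allows exactly the gap $T_j$ for a strict type, and exactly the gaps $T_j$ and $T_j+1$ for an elastic type.

For a window $\{t,t+1\}$, choose the initial belief $x$ so that $h^t(x)=z_j$. For a window $\{t\}$, choose it so that $h^t(x)=(z_j+h(z_j))/2$. Both targets lie in $[y_t,z_\infty)$, because $t<T_j$. Hence $x\in[0,z_\infty)$ and its passive trajectory is strictly increasing. In the first case the trajectory equals the threshold at time $t$. In the second, it is below the threshold before $t$ and above it at $t$. This proves (a).

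All these numbers have polynomial length. Each $L_n(x_n^0;1)$ is the net value of a valid sequence with constant gap $T_j$, so $v$ is obtained by summing geometric series.

For a feasible schedule, every term in Lemma~\ref{lma:gap} is nonnegative. The terms all vanish exactly when the schedule is a solution. Since $V^*$ is attained, this proves (b).

For (c), let $\delta=h(z_j)-z_j$. Since $z_j\le y_T$, we have $\delta=(1-\rho)(z_\infty-z_j)\ge p\rho^T$. On a patient's initial trajectory, the first point above $z_j$ is at distance $\delta$ or $\delta/2$ from it. The last point below $z_j$, if there is one, is at distance $\delta/\rho$ or $\delta/(2\rho)$. Every $y_k\ne z_j$ is also at distance at least $p\rho^T/2$ from $z_j$. A price-inconsistent action thus has $|d_n|\ge p\rho^T/(2T)$, while an unused contact contributes $1$.

If a feasible schedule were tight in all periods $t<H$, continuing each patient price-consistently would give a solution up to $H$. So if there is no such solution, every feasible schedule incurs one of these two terms in some period $t<H$. Lemma~\ref{lma:gap} now gives (c).
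\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:box}]
Give patient $i\in\{1,\ldots,N_j\}$ the window $\{t\}$ if $\overline S(t)<i\le\underline S(t+1)$, and the window $\{t-1,t\}$ if $\underline S(t)<i\le\overline S(t)$. These cases partition the patients.

Consider valid sequences. Each patient has exactly one contact before period $T_j$. For $t\le T_j$, the first $\underline S(t)$ patients must be contacted before $t$, and only the first $\overline S(t)$ can be. This gives the bounds. For a strict type, any $T_j$ consecutive periods contain exactly one contact of each patient. For an elastic type they contain at most one, and any $T_j+1$ consecutive periods contain at least one.

Conversely, let $S$ satisfy the conditions. It is nondecreasing on $[0,T_j]$ by the bounds, and afterwards by the difference conditions. Let $\tau_i$ be the period of the $i$th contact, so that $S(\tau_i)<i\le S(\tau_i+1)$. Assign the contacts to patients $1,\ldots,N_j$ cyclically. For $i\le N_j$, the bounds place $\tau_i$ in the window of patient $i$. In the elastic case,
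\[
S(\tau_i+T_j)\le S(\tau_i)+N_j<i+N_j\le S(\tau_i+1)+N_j\le S(\tau_i+T_j+2),
\]
so $\tau_{i+N_j}-\tau_i\in\{T_j,T_j+1\}$. In the strict case, the last term can be replaced by $S(\tau_i+T_j+1)$, and the gap is $T_j$.
\end{proof}

\subsection{Channel access}
\label{app:GE}

\begin{proof}[Proof of Corollary~\ref{cor:GE}]
Take the instance in the proof of Theorem~\ref{the:three}(b). Let $V^0$ be the value of making no contacts, which is computable in closed form, and put $\bar r=\sum_nr_n$. Summing the recursion $X_n(t+1)=p+\rho X_n(t)(1-A_n(t))$ with weights $\beta^t$ gives
\[
V(A)-V^0=\sum_{t,n}\beta^tA_n(t)X_n(t)\frac{r_n}{1-\beta\rho}.
\]
For $\eta\in(0,1)$, let channel $n$ have rate $r_n$ and be initially good with probability $\eta x_n^0$. Each channel moves from bad to good with probability $\eta p$, and stays good with probability $\rho+\eta p$. Let $V_\eta^*$ be the optimal discounted reward.

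Fix a deterministic sensing policy, and let $A$ be the schedule it follows while all observations are bad. Given that all observations before $t$ are bad, the channels are independent, and channel $n$ is good with probability $\eta X_n(t)\le\eta$. Suppose also that channel $n$ is good at $t$. It is then good at $t+s$ with probability between $\rho^s$ and $\rho^s+\eta$, and each other channel is good with probability at most $\eta$. No reward is earned before the first good observation. Summing over the time and channel of that observation bounds the policy's value by
\[
\sum_{t,n}\beta^t\eta A_n(t)X_n(t)\Bigl[\frac{r_n}{1-\beta\rho}+\frac{\eta\bar r}{1-\beta}\Bigr]
\le\eta(V^*-V^0)+\frac{\eta^2M\bar r}{(1-\beta)^2}.
\]

For a lower bound, take an optimal schedule $A$ that uses all capacity; one exists because extra contacts never reduce reward. Follow it until a good channel is seen, and keep sensing that channel afterwards. With probability at least $\eta A_n(t)X_n(t)\bigl(1-\eta M(t+1)\bigr)$, the only good observation through period $t$ is that of channel $n$ at time $t$. These events are disjoint, and each has expected continuation reward at least $r_n/(1-\beta\rho)$. The value is thus at least $\eta(V^*-V^0)-\eta^2M\bar r/(1-\beta)^3$. Together,
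\[
\Bigl|\frac{V_\eta^*}{\eta}-(V^*-V^0)\Bigr|\le\frac{\eta M\bar r}{(1-\beta)^3}.
\]
An inverse-polynomial $\eta$ makes the right-hand side less than a quarter of the gap in \eqref{eq:polygap}. An estimate of $V_\eta^*$ to inverse-polynomial accuracy then decides satisfiability.
\end{proof}

\end{document}
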